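# Portmanteau Tests for Dense VARMA Models of Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The portmanteau tests of Chitturi, Hosking, and Li and McLeod are justified for a fixed dimension $d$. We show that, for a VAR(1) model fitted to $n$ observations of Gaussian white noise, Hosking's test with a fixed number of lags rejects with probability tending to one when $\sqrt n\ll d\ll n$. We then construct an $m$-lag portmanteau test for a fitted VARMA$(p,q)$ model that is valid whenever $d^2m\to\infty$ and $m^2(d+\log n)\log n=o(n)$. For fixed $m$, this allows $d=o(n/\log n)$. No sparsity or low-rank structure is assumed. The level is controlled uniformly over stable, well-conditioned, identified models whose innovations are conditionally homoskedastic, sub-Gaussian martingale differences. For i.i.d. innovations, we compute the local power against additional autoregressive terms. For Gaussian autoregressions and fixed $m$, this power is minimax, constant included, even among tests that know the null coefficients and the innovation covariance.

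## 1 Introduction

### 1.1 The multivariate portmanteau test in growing dimension

A fitted linear time series model is usually checked by adding up squared residual autocorrelations. The multivariate version of this check is due to Chitturi (1974), Hosking (1980), and Li and McLeod (1981). For a $d$-dimensional VARMA$(p,q)$ model and $m$ lags, the sum is compared with a chi-square distribution whose number of degrees of freedom is
$$D:=d^2(m-p-q).$$

Hallin and Liu (2022) reexamine this practice. They point out that the behavior of the statistic depends jointly on $d$, $m$, and the series length $n$. They also argue that the level should be controlled uniformly over the unspecified innovation distribution. Their analysis, like the classical one, keeps $d$ fixed. But the model has $(p+q)d^2$ coefficients, and these already outnumber the time points when $d$ is of order $\sqrt n$. Can the fit still be tested beyond that point, and at what cost in power?

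Existing high-dimensional results do not settle this question.

- Li, Lam, Yao, and Yao (2019) test whether an *observed* series is white noise when $d$ is proportional to $n$. No dynamics are estimated.
- The test of Chang, Yao, and Zhou (2017) extends to residuals when the estimation error is small enough. In high dimension, such accuracy is usually obtained from sparsity (Basu and Michailidis, 2015).
- Mikusheva and Sølvsten (2025) show that least squares is seriously biased with many weakly exogenous regressors. They correct inference on a linear contrast in a single equation.
- For Gaussian autoregressions, conditioning on all but a widely spaced set of observations yields an ordinary regression (Ogawara, 1951; Hannan, 1955). This device relies on normality and uses only a fraction of the observations as responses.

We know of no portmanteau test that has been proved valid for dense, non-Gaussian VARMA models with $d\gg\sqrt n$.

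### 1.2 A portmanteau test with balanced weights

We first show that the classical test itself breaks down beyond $\sqrt n$. When a VAR(1) is fitted to Gaussian white noise, Hosking's statistic is inflated by $d^3/n$, whereas its nominal standard deviation is of order $d$ (Proposition 3.1).

Our main result is that the testing problem remains solvable almost up to $d=n$. We construct a statistic $\widetilde Q$ with the following properties, under the stability, identification, tail, and growth conditions of Section 2.

1. Under the null, $\widetilde Q/\sqrt{2D}$ is asymptotically standard normal, uniformly over coefficients and innovation laws (Theorem 4.2).
2. For i.i.d. innovations, its local power against additional autoregressive terms is that of a chi-square test with $D$ degrees of freedom (Theorem 4.3).
3. For Gaussian VAR$(p)$ models and fixed $m$, no test has larger minimax power, even if it is told the null parameters (Theorem 4.4).

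In the last setting, estimating $pd^2$ unrestricted coefficients costs no asymptotic power as long as $d\log d=o(n)$.

The construction replaces the lagged residuals in the cross-covariances by weights with two properties. They are *predictable*, so that their products with the innovations form a martingale. They are also *balanced*, that is, almost exactly orthogonal in the sample to the regressors, so that the estimation error cancels. Least squares achieves balance by looking into the future, which creates the bias. We achieve it by correcting the accumulated imbalance on a few short stretches of later data.

Several ingredients are borrowed. Predictable weights that reduce an imbalance are the decorrelation device of Deshpande, Mackey, Syrgkanis, and Taddy (2018), applied to sparse autoregressions by Deshpande, Javanmard, and Mehrabi (2023). The resulting product of covariance errors also appears in reverse experience replay (Kowshik, Nagaraj, Jain, and Netrapalli, 2021) and in the estimators of Kong and Valiant (2018). Deleting diagonal terms from a quadratic form goes back to Bai and Saranadasa (1996) and Chen and Qin (2010), and the weighting matrix is that of Hansen (1982). Our contribution is a construction that removes the effect of order $d^2$ estimated coefficients from a quadratic form with $D$ degrees of freedom, at no first-order cost in variance.

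Section 2 gives the setting. Section 3 treats the classical test and Section 4 the new one. Section 5 concludes. The proofs are in the Appendix.

## 2 Notation and general setting

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle M,N\rangle=\operatorname{tr}(M'N)$. The average over $t\in I$ is denoted by $\operatorname{av}_I$.

The orders $p\ge1$ and $q\ge0$ are fixed. The dimension $d$, the lag number $m>p+q$, and all matrices may depend on $n$. Put $r:=m-p-q$ and $\nu:=d+\log n$.

### 2.1 VARMA models

We observe $X_1,\dots,X_n\in\mathbb R^d$. Define
$$x_t:=(X_{t-1}',\dots,X_{t-p}')',\qquad z_t:=(X_{t-q-1}',\dots,X_{t-m}')',$$
and consider the model
$$X_t=Ax_t+\Theta z_t+u_t,\qquad u_t=\sum_{j=0}^qB_j\epsilon_{t-j}.\tag{2.1}$$
The null hypothesis is $\Theta=0$, the VARMA$(p,q)$ model with unspecified $A,B_0,\dots,B_q$. The innovations $\epsilon_t$ are standardized, and $\Sigma:=B_0B_0'$.

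Fix $\kappa\ge1$. Below, $C$ denotes constants that depend only on $\kappa,p,q$, and also on $m$ where $m$ is declared fixed.

**Assumption 1.** The sequence $(\epsilon_t)_{t\in\mathbb Z}$ is adapted to a filtration $(\mathcal F_t)$. For all $a\in\mathbb R^d$,
$$\mathrm E[\epsilon_t|\mathcal F_{t-1}]=0,\qquad \mathrm E[\epsilon_t\epsilon_t'|\mathcal F_{t-1}]=I,\qquad \mathrm E[e^{a'\epsilon_t}|\mathcal F_{t-1}]\le e^{\kappa|a|^2}.$$

**Assumption 2.** We have $X_t=\sum_{j\ge0}\Psi_j\epsilon_{t-j}$, with $\sum_je^{j/(\kappa m)}\|\Psi_j\|\le\kappa$ and $\|B_j\|\le\kappa$. For $|\zeta|=1$, the smallest singular values of $\Psi(\zeta)=\sum\Psi_j\zeta^j$ and $B(\zeta)=\sum B_j\zeta^j$ are at least $1/\kappa$.

Write $\Gamma_z(h):=\mathrm Ez_tz_{t-h}'$, $\Gamma_u(h):=\mathrm Eu_tu_{t-h}'$, $G:=\Gamma_z(0)$, and $H:=\mathrm Ez_tx_t'$. Assumption 2 bounds the spectral density of $X$ above and below, so the eigenvalues of $G$ lie in $[\kappa^{-2},\kappa^2]$.

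**Assumption 3.** The smallest singular value of $H$ is at least $\kappa^{-2}$.

For $q=0$ this follows from Assumption 2, because $H$ consists of columns of $G$. For $q\ge1$ it says that the extended Yule–Walker equations identify $A$.

**Assumption 4.** $D\to\infty$ and $m^2\nu\log n=o(n)$.

For fixed $m$, Assumption 4 is equivalent to $d\to\infty$ and $d\log d=o(n)$. It also allows a fixed $d$ with $m\to\infty$ and $m=o(\sqrt n/\log n)$.

The coordinates of $\epsilon_t$ need not be independent, and the coefficients may be dense. For example, a single $\kappa$ covers all VAR(1) models with $\|A\|\le0.9$ and $B_0=I$. It also covers all VARMA(1,1) models with $2A$ orthogonal, $B_0=I$, and $\|B_1\|\le1/4$.

### 2.2 The restrictions to be tested

Call an $rd\times(m-q)d$ matrix $W$ *admissible* if
$$WH=0,\qquad WGW'=I.$$
Such a matrix exists and is unique up to an orthogonal factor on the left. The vector $Wz_t$ is the standardized part of $z_t$ that is uncorrelated with $x_t$. The matrix
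$$\delta:=\mathrm E\big[X_t(Wz_t)'\big]=\Theta GW'$$
has $D$ entries and vanishes under the null.

On $d\times rd$ matrices, define the self-adjoint operator
$$\mathcal V(N):=\sum_{|h|\le q}\Gamma_u(h)\,N\,\big(W\Gamma_z(h)W'\big)'.$$
We have $\langle N,\mathcal VN\rangle=\mathrm E|\sum_jB_j'NWz_{t+j}|^2$. Parseval's identity and Assumption 2 therefore place the spectrum of $\mathcal V$ in $[\kappa^{-2},C]$. The noncentrality parameter
$$\lambda_n:=n\langle\delta,\mathcal V^{-1}\delta\rangle$$
does not depend on the choice of $W$.

For $q=0$, the part of $\Theta z_t$ explained by $x_t$ can be absorbed into $Ax_t$. We may then take $\Theta=\delta W$, and
$$\lambda_n=n\|B_0^{-1}\delta\|_F^2=n\operatorname{tr}(\Sigma^{-1}\Sigma_p-I),\tag{2.2}$$
where $\Sigma_p$ is the error covariance of the best linear predictor from $p$ lags.

## 3 The Chitturi–Hosking–Li–McLeod test in growing dimension

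Fit a VAR(1) by least squares, and let $C_i$ be the lag-$i$ residual cross-covariance matrix, with divisor $n$. Hosking's statistic is
$$Q:=n\sum_{i=1}^m\operatorname{tr}(C_i'C_0^{-1}C_iC_0^{-1}).$$

**Proposition 3.1.** *Let the $X_t$ be i.i.d. centered Gaussian with nonsingular covariance. Let $m\ge2$ be fixed, $d\to\infty$, and $d=o(n)$. Then*
$$Q=d^2(m-1)+\big(1+o_{\rm P}(1)\big)\frac{d^3}{n}+O_{\rm P}(d).$$
*In particular, if $d^2/n\to\infty$, the chi-square test rejects this correctly specified model with probability tending to one.*

The Ljung–Box factors $n/(n-i)$ change $Q$ by $O_{\rm P}(d^2/n)$ and do not affect the conclusion. The failure differs from the fixed-$m$ inaccuracy discussed by Hallin and Liu (2022), since at white noise the classical limit is exactly chi-square for every fixed $d$ and $m$.

## 4 A portmanteau test based on balanced cross-covariances

### 4.1 Dividing the sample

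Let $L:=\lceil2\log n\rceil$, and choose integers $K$ and $\tau$ with
$$K\to\infty,\qquad \tau/(m^2\nu)\to\infty,\qquad KL\tau=o(n).\tag{4.1}$$
Under Assumption 4, one may take $K=\lceil g\rceil$ and $\tau=\lceil gm^2\nu\rceil$, where $g^3=n/(m^2\nu\log n)$.

The time axis starts with a *pilot stretch* $I_0$ of length $\ell$, followed by $K$ blocks. Block $\mathcal B_k$ consists of a *main stretch* $I_k$ of length $\ell$, followed by *correction stretches* $J_{k,1},\dots,J_{k,L}$ of length $\tau$. Every stretch is preceded by a gap of $\tau$ time points.

We take the largest $\ell$ with $(K+1)(\ell+\tau)+2KL\tau\le n$. Then $K\ell/n\to1$, so the main stretches contain almost the whole sample.

From the pilot stretch, compute
$$\widehat G:=\operatorname{av}_{I_0}z_tz_t',\qquad \widehat H:=\operatorname{av}_{I_0}z_tx_t',$$
$$\widehat P:=(\widehat H'\widehat G^{-1}\widehat H)^{-1}\widehat H'\widehat G^{-1},\qquad \widehat A:=(\operatorname{av}_{I_0}X_tz_t')\widehat P'.$$
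Thus $\widehat P\widehat H=I$, and $\widehat A$ is the two-stage least squares estimator. Choose an $rd\times(m-q)d$ matrix $\widehat W$ with $\widehat W\widehat H=0$ and $\widehat W\widehat G\widehat W'=I$. Put
$$e_t:=X_t-\widehat Ax_t,\qquad w_t:=\widehat Wz_t.$$

Define $\widehat{\mathcal V}$ like $\mathcal V$, replacing $\Gamma_u(h)$ by $\operatorname{av}_{I_0}e_te_{t-h}'$ and $W\Gamma_z(h)W'$ by $\operatorname{av}_{I_0}w_tw_{t-h}'$ for $h\ge0$. Transposes are used for $h<0$. The moving average coefficients are never estimated.

### 4.2 Balanced cross-covariance matrices

On the main stretch $I_k$, use the weights $v_t:=w_t$. They leave the *imbalance*
$$M_{k,0}:=\sum_{t\in I_k}w_tx_t'.$$
For $j=1,\dots,L$, define recursively
$$v_t:=-\tau^{-1}M_{k,j-1}\widehat Pz_t\quad(t\in J_{k,j}),\qquad M_{k,j}:=M_{k,j-1}+\sum_{t\in J_{k,j}}v_tx_t'.\tag{4.2}$$
Put $v_t:=0$ at all other times. The *balanced cross-covariance matrix* of block $k$ is
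$$S_k:=\ell^{-1/2}\sum_{t\in\mathcal B_k}e_tv_t'.$$

Thanks to the gaps, $v_t$ is $\mathcal F_{t-q-1}$-measurable. Moreover,
$$S_k=\ell^{-1/2}\sum_{t\in\mathcal B_k}(u_t+\Theta z_t)v_t'-\ell^{-1/2}(\widehat A-A)M_{k,L}',\tag{4.3}$$
and
$$M_{k,j}=M_{k,j-1}\big(I-\widehat P\operatorname{av}_{J_{k,j}}z_tx_t'\big).\tag{4.4}$$
Each factor in (4.4) is a contraction with high probability, so the last term of (4.3) decays geometrically in $L$. The next lemma shows that this term disappears while the second moments of the weights are essentially unchanged.

**Lemma 4.1.** *Let Assumptions 1–4 and (4.1) hold, and let $\|\Theta\|\to0$. There are numbers $\eta_n\to0$ and events $\Omega_n$ with $\mathrm P(\Omega_n)\to1$ on which the following holds. Some admissible $W$ satisfies $\|\widehat W-W\|+\|\widehat{\mathcal V}-\mathcal V\|\le\eta_n$, and, for all $k\le K$ and $|h|\le q$,*

*(i)* $\|\ell^{-1/2}(\widehat A-A)M_{k,L}'\|_F\le C/n$;

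*(ii)* $\|\ell^{-1}\sum_{t\in\mathcal B_k}v_tv_{t-h}'-W\Gamma_z(h)W'\|\le\eta_n$;

*(iii)* $\|T_k-GW'\|\le\eta_n$, *where* $T_k:=\ell^{-1}\sum_{t\in\mathcal B_k}z_tv_t'$.

### 4.3 The test and its asymptotic distribution

Our statistic is
$$\widetilde Q:=\frac1K\sum_{j\ne k}\big\langle S_j,\widehat{\mathcal V}^{-1}S_k\big\rangle .$$
It is set to zero if a required inverse does not exist. The test rejects when
$$\widetilde Q>c_\alpha\sqrt{2D},\qquad c_\alpha:=\Phi^{-1}(1-\alpha),$$
where $\Phi$ is the standard normal distribution function.

For $q=0$, the sum with its diagonal terms restored is a blockwise version of the Lagrange multiplier form of the portmanteau statistic (Hosking, 1981). Deleting the diagonal takes the place of subtracting $D$.

**Theorem 4.2.** *Let Assumption 4 and (4.1) hold. Let $\mathcal P_n$ be the set of laws generated by (2.1) with $\Theta=0$ under Assumptions 1–3, for a fixed $\kappa$. Then*
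$$\sup_{\mathrm P\in\mathcal P_n}\ \sup_{y\in\mathbb R}\Big|\mathrm P\big(\widetilde Q\le y\sqrt{2D}\big)-\Phi(y)\Big|\longrightarrow0.$$

### 4.4 Local powers and optimality

**Theorem 4.3.** *Let Assumptions 1–4 and (4.1) hold, with i.i.d. innovations and $\|\Theta\|\to0$. Then*
$$\widetilde Q=\sqrt{2D}\,\xi_n+\lambda_n+o_{\rm P}\big(\sqrt D+n\|\Theta\|_F^2\big),$$
*where $\xi_n$ is asymptotically standard normal. In particular, if $n\|\Theta\|_F^2=O(\sqrt D)$, the power is*
$$\Phi\big(\lambda_n/\sqrt{2D}-c_\alpha\big)+o(1).$$

This is the large-$D$ power of a chi-square test with $D$ degrees of freedom and noncentrality $\lambda_n$. For Gaussian autoregressions it cannot be improved.

**Theorem 4.4.** *Let $q=0$, let $m$ be fixed, and let $d\to\infty$ with $d=o(n)$. Let $\mathrm P_0^{(n)}$ be any sequence of Gaussian VAR$(p)$ laws satisfying Assumption 2. For $\mu>0$, let $\mathcal A_n(\mu)$ be the set of Gaussian VAR$(m)$ laws that satisfy Assumption 2 with constant $2\kappa$ and have $\mu\le\lambda_n/\sqrt{2D}\le2\mu$.*

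*(i) Every sequence of tests $\phi_n$ with asymptotic level $\alpha$ under $\mathrm P_0^{(n)}$ satisfies*
$$\limsup_n\ \inf_{\mathrm P\in\mathcal A_n(\mu)}\mathrm E_{\rm P}\phi_n\le\Phi(\mu-c_\alpha).$$

*(ii) If $d\log d=o(n)$ and (4.1) holds, the test based on $\widetilde Q$ attains this bound.*

The competitors in (i) may use the true $A$ and $\Sigma$, since their level is constrained at a single null law. By (2.2), the smallest standardized excess forecast error that can be detected uniformly is of order $d/n$.

## 5 Conclusions

Beyond $d\approx\sqrt n$, the classical portmanteau test can reject a correct model with probability tending to one. Balanced weights give a valid test for dense VARMA models with $d=o(n/\log n)$ and fixed $m$. For Gaussian autoregressions, that test loses no asymptotic power.

Several questions remain. We do not cover dimensions between $n/\log n$ and $n$, and we prove optimality only for $q=0$ and fixed $m$. The tuning sequences have not been optimized, and finite-sample performance has not been studied. Finally, balancing uses linearity in $A$. It does not directly extend to the rank-based statistics of Hallin and Liu (2022), which would be the natural tool for heavy tails.

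## Appendix

### Two auxiliary lemmas

**Lemma A.1.** *Under Assumption 1, let $a_t=\sum_{j\ge0}F_j\epsilon_{t-j}$ and $b_t=\sum_{j\ge0}\tilde F_j\epsilon_{t-j}$ take values in $\mathbb R^d$, with $\sum\|F_j\|+\sum\|\tilde F_j\|\le C$. For every interval $I$ and every $s\ge d$, with probability at least $1-e^{-s}$,*
$$\Big\|\sum_{t\in I}(a_tb_t'-\mathrm Ea_tb_t')\Big\|\le C\big(\sqrt{s|I|}+s\big).$$

**Proof.** Fix unit vectors $\beta,\tilde\beta$ and lags $i\le j$. Put $y_t=\beta'\epsilon_{t-i}$ and $\tilde y_t=\tilde\beta'\epsilon_{t-j}$. We claim that
$$\mathrm E\exp\Big(\theta\sum_{t\in I}(y_t\tilde y_t-\mathrm Ey_t\tilde y_t)\Big)\le e^{C\theta^2|I|}\qquad(|\theta|\le1/C).\tag{A.1}$$
For $i=j$, the summands are conditionally centered and conditionally sub-exponential, which gives (A.1).

For $i<j$, the variable $\exp(2\theta\sum y_t\tilde y_t-4\kappa\theta^2\sum\tilde y_t^2)$ has mean at most one. By Cauchy–Schwarz, the left side of (A.1) is at most $(\mathrm E\exp(4\kappa\theta^2\sum\tilde y_t^2))^{1/2}$. Successive conditioning bounds this as claimed.

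For unit $\beta,\tilde\beta$, the variable $\beta'\sum_t(a_tb_t'-\mathrm Ea_tb_t')\tilde\beta$ is a combination of such sums, with weights $|F_i'\beta||\tilde F_j'\tilde\beta|$ of bounded total. By Jensen's inequality it also satisfies (A.1). A Chernoff bound and a union bound over two $1/4$-nets, each of size at most $9^d$, finish the proof. ∎

**Lemma A.2.** *Let Assumption 1 hold, with $K\to\infty$, $D\to\infty$, and $d\le D$. Let $\mathcal S_1,\dots,\mathcal S_K$ be successive disjoint finite sets of times. Let $\Lambda_s$ be $\mathcal F_{s-1}$-measurable linear maps from $\mathbb R^d$ to a $D$-dimensional Euclidean space. Suppose that, with probability tending to one, for all $k$,*
$$\Big\|\sum_{s\in\mathcal S_k}\Lambda_s\Lambda_s^*-I\Big\|\le\eta_n\to0,\qquad\sum_{s\in\mathcal S_k}\|\Lambda_s\|^2\le CD/d.\tag{A.2}$$
*Put $Z_k=\sum_{s\in\mathcal S_k}\Lambda_s\epsilon_s$ and $Y_k=\sum_{j<k}Z_j$. Then*
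$$\max_{k\le K+1}\big||Y_k|^2-(k-1)D\big|=o_{\rm P}(KD),\qquad \frac{\sum_{j\ne k}\langle Z_j,Z_k\rangle}{K\sqrt{2D}}\Rightarrow N(0,1).$$

**Proof.** Set $\Lambda_s=0$ from the first time at which a partial sum within a block would violate $\sum\Lambda_s\Lambda_s^*\preceq2I$ or $\sum\|\Lambda_s\|^2\le CD/d$. This modification is predictable and is inactive under (A.2). We may thus assume that both bounds hold surely.

Let $Y(s)=\sum_{t\le s}\Lambda_t\epsilon_t$. The process $|Y(s)|^2-\sum_{t\le s}\|\Lambda_t\|_F^2$ is a martingale. Its terminal variance is at most
$$C\sum_s\mathrm E\|\Lambda_s\|_F^4+C\sum_s\mathrm E|\Lambda_s^*Y(s-1)|^2.$$
The first sum is at most $2d\cdot2KD$.

In the second sum, for $s\in\mathcal S_k$, split $Y(s-1)$ into $Y_k$ and the part accumulated within block $k$. The terms in $Y_k$ contribute at most $C\sum_k\mathrm E|Y_k|^2\le CK^2D$. By Doob's inequality, the within-block terms contribute at most $CK(D/d)D$.

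The variance is therefore $o(K^2D^2)$. The first claim follows from Doob's inequality and from $\sum_{s\in\mathcal S_k}\|\Lambda_s\|_F^2=D(1+o(1))$.

The ratio in the second claim is a martingale sum with increments $2\langle Y_k,\Lambda_s\epsilon_s\rangle/(K\sqrt{2D})$. Their conditional variances add up to
$$(1+o_{\rm P}(1))\frac{2}{K^2D}\sum_k|Y_k|^2=1+o_{\rm P}(1).$$
Each conditional variance is at most $4\max_k|Y_k|^2/(K^2D)=O_{\rm P}(1/K)$. By Assumption 1, the conditional fourth moments then add up to $O_{\rm P}(1/K)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) applies. ∎

### Proof of Proposition 3.1

By affine invariance, assume that the covariance is $I$. Put $\gamma=d/n$.

*Step 1: circular sums.* Let $\mathbf X$ be the $n\times d$ data matrix and $\Pi$ the cyclic shift. Define
$$\widehat\Gamma_i=n^{-1}\mathbf X'\Pi^i\mathbf X=n^{-1}\sum_{t\bmod n}X_tX_{t-i}'.$$
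By Lemma A.1, $\|\widehat\Gamma_0-I\|$ and $\|\widehat\Gamma_i\|$, for $i\ne0$, are $O(\sqrt\gamma)$ in every $L^k$.

Passing to circular sums changes each sample moment, and hence each $C_i$, by $O_{\rm P}(\gamma)$ in nuclear norm. Since $\|C_i\|=O_{\rm P}(\sqrt\gamma)$ for $i\ge1$, it changes $Q$ by $O_{\rm P}(n\gamma^{3/2})=o_{\rm P}(d)$.

After this replacement, $Q$ depends only on
$$R_i=\widehat\Gamma_0^{-1/2}\widehat\Gamma_i\widehat\Gamma_0^{-1/2}=V'\Pi^iV,\qquad V=\mathbf X(\mathbf X'\mathbf X)^{-1/2}.$$
The matrix $V$ is uniform on the Stiefel manifold and independent of $\widehat\Gamma_0$. Since $\|R_i\|\le1$ and $\widehat\Gamma_0\succeq I/2$ except with probability $e^{-n/C}$, also $\|R_i\|=O(\sqrt\gamma)$ in every $L^k$ for $i\neq0$. In these coordinates,
$$C_i=R_i-R_1R_{i-1}-R_{i+1}R_{-1}+R_1R_iR_{-1},\qquad C_0=I-R_1R_{-1}.\tag{A.3}$$

*Step 2: traces of words.* For nonzero lags, write $[i_1,\dots,i_k]=\operatorname{tr}(R_{i_1}\cdots R_{i_k})$. The Poincaré inequality on $SO(n)$ has constant $O(1/n)$ (Meckes, 2019). It gives
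$$\operatorname{Var}[i_1,\dots,i_k]\le Cn^{-1}d\gamma^{k-1}=C\gamma^k.\tag{A.4}$$

To compute means, put $\Delta=\widehat\Gamma_0-I$ and note that
$$\operatorname{tr}\prod_j\widehat\Gamma_{i_j}=\operatorname{tr}\prod_j\big(R_{i_j}(I+\Delta)\big).$$
The terms linear in $\Delta$ have mean zero. For $k=3,4$, the remaining terms involving $\Delta$ have mean $O(d\gamma^{5/2})$. For $k=2$, use $\mathrm E[\Delta N\Delta]=(N'+\operatorname{tr}(N)I)/n$, together with $\mathrm E[i]=0$ and (A.4). The remaining term then has mean $O(\gamma^2)$.

Now expand $\mathrm E\operatorname{tr}\prod_j\widehat\Gamma_{i_j}$ by Wick's formula. A pairing with $a$ time loops and $b$ coordinate loops contributes $n^{a-k}d^b$ if the signed lags sum to zero on each time loop, and nothing otherwise. Every contributing time loop contains at least two factors. Moreover, $a+b\le k+1$, with equality exactly for planar pairings. Hence
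$$\mathrm E[-i,i]=d\gamma+O(\gamma),$$
$$\mathrm E[i_1,i_2,i_3]=d\gamma^2+O(\gamma^2+d\gamma^{5/2})\quad\text{if }i_1+i_2+i_3=0,$$
$$\mathrm E[i_1,i_2,i_3,i_4]=\chi\,d\gamma^2+O(\gamma^2+d\gamma^{5/2}).$$
Here $\chi$ counts which of the two pairings $\{12\}\{34\}$ and $\{14\}\{23\}$ match each lag with its opposite.

*Step 3: expansion.* Expand $\operatorname{tr}(C_i'C_0^{-1}C_iC_0^{-1})$ using (A.3). The terms of degree at least five total $O_{\rm P}(d\gamma^{5/2})$.

For $i=1$, only $[1,-2,2,-1]$ remains, and it has $\chi=1$. For $i\ge2$, we obtain
$$\begin{aligned}&[-i,i]-2[-i,1,i-1]-2[-i,i+1,-1]\\&\quad+[1-i,-1,1,i-1]+[1,-i-1,i+1,-1]+[-i,1,-1,i]+[-i,i,1,-1]\\&\quad+2[1-i,-1,i+1,-1]+2[-i,1,i,-1].\end{aligned}$$
The words on the second line have $\chi=1$, and those on the third have $\chi=0$. So the terms of order $d\gamma^2$ cancel for $i\ge2$.

Summing over $i$, multiplying by $n$, and using (A.4) gives the expansion. The chi-square critical value is $d^2(m-1)+O(d)$, which gives the last claim. ∎

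### Proof of Lemma 4.1

Apply Lemma A.1, with $s=d+6\log n$, to all subintervals of $[1,n]$ and all pairs among the processes $X_{t-i}$ and $u_{t-i}$, $0\le i\le m+q$. Let $\Omega_n$ be the event that all these bounds hold. Its probability tends to one.

A matrix with $a\times b$ blocks of norm at most $\eta$ has norm at most $\sqrt{ab}\,\eta$. So on $\Omega_n$, for $|I|\ge\tau/2$ and $0\le h\le q$,
$$\|\operatorname{av}_Iz_tz_{t-h}'-\Gamma_z(h)\|\le Cm\sqrt{\nu/|I|}=o(1),\tag{A.5}$$
$$\|\operatorname{av}_Iz_tx_t'-H\|+\|\operatorname{av}_Iz_tu_t'\|\le C\sqrt{m\nu/|I|}.\tag{A.6}$$
From now on we work on $\Omega_n$, and all $o(1)$ terms have deterministic bounds.

*The pilot.* By (A.5), (A.6), and Assumption 3, $\|\widehat P\|+\|\widehat W\|\le C$. Also,
$$\widehat A-A=(\operatorname{av}_{I_0}u_tz_t'+\Theta\widehat G)\widehat P'$$
has norm $o(1)$. Since $e_t-u_t=\Theta z_t-(\widehat A-A)x_t$, the pilot autocovariances of $e_t$ are within $o(1)$ of $\Gamma_u(h)$.

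Put $\tilde W=\widehat W(I-H(H'H)^{-1}H')$ and $W=(\tilde WG\tilde W')^{-1/2}\tilde W$. This $W$ is admissible. Because $\widehat WH=\widehat W(H-\widehat H)$ has norm $o(1)$, we get $\|\widehat W-W\|=o(1)$. Hence $\|\widehat{\mathcal V}-\mathcal V\|=o(1)$.

*The imbalance.* We have
$$M_{k,0}=\ell\,\widehat W(\operatorname{av}_{I_k}z_tx_t'-\widehat H).$$
The factor in (4.4) equals $\widehat P(\widehat H-\operatorname{av}_{J_{k,j}}z_tx_t')$. By (A.6), its norm is at most $C\sqrt{m\nu/\tau}=o(1)$. So, for large $n$,
$$\|M_{k,j}\|\le C\sqrt{\ell m\nu}\,e^{-j}.\tag{A.7}$$
The left side of (i) is therefore at most $C\sqrt{dm\nu}\,n^{-2}\le C/n$.

*The weights.* By (4.2), (A.5), and (A.7),
$$\sum_j\Big\|\sum_{t\in J_{k,j}}v_tv_t'\Big\|\le\frac{C\ell m\nu}{\tau}=o(\ell),\qquad \sum_j\Big\|\sum_{t\in J_{k,j}}z_tv_t'\Big\|\le C\sqrt{\ell m\nu}=o(\ell).$$
By Cauchy–Schwarz, the first bound also controls the lagged products $v_tv_{t-h}'$. The gaps exclude products between different stretches. Thus only the main stretch matters in (ii) and (iii), and there (A.5) applies. ∎

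### Proof of Theorems 4.2 and 4.3

Consider any sequence of models satisfying the hypotheses of either theorem. Proving convergence along every such sequence gives the uniformity in Theorem 4.2.

Define linear maps from $\mathbb R^d$ to the $D$-dimensional space of $d\times rd$ matrices by
$$\mathcal L_sa:=\ell^{-1/2}\sum_{j=0}^qB_j\,a\,v_{s+j}',\qquad\Lambda_s:=\widehat{\mathcal V}^{-1/2}\mathcal L_s.$$
Put $\Lambda_s=0$ if $\widehat{\mathcal V}$ is not positive definite. These maps are $\mathcal F_{s-1}$-measurable.

Let $\mathcal S_k$ be the interval spanned by $\mathcal B_k$, extended by $q$ points to the left. These intervals are disjoint, and
$$\ell^{-1/2}\sum_{t\in\mathcal B_k}u_tv_t'=\sum_{s\in\mathcal S_k}\mathcal L_s\epsilon_s.$$
Since $\Gamma_u(h)=\sum_jB_{j+h}B_j'$, we have
$$\sum_{s\in\mathcal S_k}\mathcal L_s\mathcal L_s^*(N)=\sum_{|h|\le q}\Gamma_u(h)\,N\Big(\ell^{-1}\sum_{t\in\mathcal B_k}v_tv_{t-h}'\Big)'.$$
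By Lemma 4.1(ii), this operator is within $o(1)$ of $\mathcal V$, and hence of $\widehat{\mathcal V}$. The same lemma gives
$$\sum_{s\in\mathcal S_k}\|\Lambda_s\|^2\le C\ell^{-1}\sum_{t\in\mathcal B_k}|v_t|^2\le Crd=CD/d.$$
So (A.2) holds. We use the stopped maps from the proof of Lemma A.2, which agree with $\Lambda_s$ on $\Omega_n$.

By (4.3) and Lemma 4.1(i), on $\Omega_n$,
$$\widehat{\mathcal V}^{-1/2}S_k=Z_k+U_k+E_k,\qquad U_k:=\sqrt\ell\,\widehat{\mathcal V}^{-1/2}(\Theta T_k),\qquad\|E_k\|_F\le C/n.$$
By Lemma 4.1(iii), $\|U_k\|_F\le b:=C\sqrt\ell\,\|\Theta\|_F$. We treat the terms of $\widetilde Q$ in turn.

*Noise.* By Lemma A.2, $K^{-1}\sum_{j\ne k}\langle Z_j,Z_k\rangle=\sqrt{2D}\,\xi_n$, with $\xi_n\Rightarrow N(0,1)$.

*Remaining imbalance.* Lemma A.2 also gives $\max_k\|\sum_{j\ne k}Z_j\|_F=O_{\rm P}(\sqrt{KD})$. The terms involving some $E_k$ therefore contribute
$$O_{\rm P}\big(n^{-1}(\sqrt{KD}+Kb)+Kn^{-2}\big)=o_{\rm P}(\sqrt D)+O_{\rm P}(\|\Theta\|_F).$$
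When $\Theta=0$, all $U_k$ vanish, and Theorem 4.2 is proved.

*Signal.* By Lemma 4.1, $U_k=\sqrt\ell\,(\mathcal V^{-1/2}\delta+\rho_k)$ with $\max_k\|\rho_k\|_F=o(\|\Theta\|_F)$. Since $K\ell/n\to1$,
$$K^{-1}\sum_{j\ne k}\langle U_j,U_k\rangle=\lambda_n+o_{\rm P}(n\|\Theta\|_F^2).$$

*Cross terms with $j>k$.* Replace $U_k$ by zero when its norm exceeds $b$. Then $K^{-1}\sum_j\langle Z_j,\sum_{k<j}U_k\rangle$ is a martingale sum with variance at most $2Kb^2$. It is $O_{\rm P}(\sqrt n\|\Theta\|_F)$.

*Cross terms with $j<k$.* These equal $K^{-1}\sum_k\langle Y_k,U_k\rangle$, and here we use independence. Let
$$X_t^\circ=\sum_{i\le\tau/2}\Psi_i\epsilon_{t-i}.$$
Define $T_k^\circ$ and $U_k^\circ$ by using $X^\circ$ in block $k$, keeping all pilot quantities unchanged.

For large $n$, the omitted coefficients have total norm at most $\kappa e^{-\tau/(2\kappa m)}\le n^{-5}$. By Lemma A.1, with probability tending to one, all stretch averages of $z_tz_t'$ and $z_tx_t'$ change by at most $Cn^{-4}$. Now
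$$T_k=(\operatorname{av}_{I_k}z_tz_t')\widehat W'-\sum_j(\operatorname{av}_{J_{k,j}}z_tz_t')\widehat P'(M_{k,j-1}/\ell)',$$
and the factors in (4.4) have norm $o(1)$. It follows that $\|T_k-T_k^\circ\|\le Cn^{-4}$. Since $KD\le n^3$, replacing $U_k$ by $U_k^\circ$ changes the cross term by $o_{\rm P}(\sqrt n\|\Theta\|_F)$.

Apart from the pilot, $U_k^\circ$ depends only on innovations later than block $k-1$. Given the innovations up to the end of $I_0$, it is therefore independent of $Y_k$. Conditionally, $Y_k$ is centered with covariance at most $2KI$. Hence
$$\mathrm E\big[\langle Y_k,U_k^\circ\rangle^2;\ \|U_k^\circ\|_F\le2b\big]\le8Kb^2.$$
So this cross term is also $O_{\rm P}(\sqrt n\|\Theta\|_F)$.

Finally, $\sqrt n\|\Theta\|_F=o(\sqrt D+n\|\Theta\|_F^2)$, because $D\to\infty$. This proves Theorem 4.3. ∎

### Proof of Theorem 4.4

For (ii), take $\Theta=\delta W$ as in (2.2). On $\mathcal A_n(\mu)$ we then have $n\|\Theta\|_F^2=O(\sqrt D)$, and so $\|\Theta\|\to0$. Theorem 4.3 gives power at least $\Phi(\mu-c_\alpha)+o(1)$ along every sequence in this class. Theorem 4.2 gives the level.

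For (i), we use the mixture method familiar from regression (Ingster, Tsybakov, and Verzelen, 2010).

*Step 1: a prior.* Let $W_0$ be admissible for $\mathrm P_0^{(n)}$, and now write $w_t=W_0z_t$. Fix $\mu'\in(\mu,2\mu)$. Let $\Xi$ be a $d\times rd$ matrix with independent $N(0,\sigma^2)$ entries, where
$$n\sigma^2=\mu'\sqrt{2/D}.$$
Set $\Theta=B_0\Xi W_0$. Then $n\|\Xi\|_F^2=(1+o_{\rm P}(1))\mu'\sqrt{2D}$, so $\|\Theta\|_F\to0$ in probability.

Write $\Theta(\zeta)=\sum_{j=1}^m\Theta_j\zeta^j$ for the lag polynomial formed by the blocks of $\Theta$. The perturbed transfer function is
$$\big(I-\Psi(\zeta)B_0^{-1}\Theta(\zeta)\big)^{-1}\Psi(\zeta).$$
Expand it as a Neumann series in the weighted norm of Assumption 2. On the event $\|\Xi\|_F^2\le2\sigma^2D$, for large $n$, this shows two things. Assumption 2 holds with constant $2\kappa$, and each autocovariance changes by $O(\|\Theta\|_F)$ in Frobenius norm.

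As in the proof of Lemma 4.1, the perturbed model has an admissible matrix within $o(1)$ of $W_0$. Hence $\lambda_n=(1+o(1))n\|\Xi\|_F^2$. The prior probability of $\mathcal A_n(\mu)$ therefore tends to one.

On the same event, the Gaussian laws of $(X_1,\dots,X_m)$ under the null and the alternative have Kullback–Leibler divergence $O(\|\Theta\|_F^2)=o(1)$. We may thus give these first $m$ observations their null law under every alternative.

*Step 2: the likelihood ratio.* Work under $\mathrm P_0^{(n)}$, and put
$$S=\sum_{t>m}\epsilon_tw_t',\qquad G_n=\sum_{t>m}w_tw_t'.$$
Given $\Xi$, the likelihood ratio is $\exp(\langle\Xi,S\rangle-\frac12\operatorname{tr}\Xi G_n\Xi')$. Integrating over $\Xi$ gives the log-likelihood ratio
$$\mathrm{LR}=-\frac d2\log\det(I+\sigma^2G_n)+\frac{\sigma^2}2\operatorname{tr}\big(S(I+\sigma^2G_n)^{-1}S'\big).\tag{A.8}$$

Choose $K\to\infty$ with $K\nu=o(n)$. Divide the times $t>m$ into $K$ consecutive intervals of length $\ell$ or $\ell+1$, and write $S=\sum_kS^{(k)}$ accordingly. By Lemma A.1, the maps $\Lambda_ta=\ell^{-1/2}aw_t'$ satisfy (A.2), and $\|G_n/n-I\|=o_{\rm P}(1)$. Lemma A.2 gives
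$$\|S\|_F^2=(1+o_{\rm P}(1))nD,\qquad\frac{\sum_{j\ne k}\langle S^{(j)},S^{(k)}\rangle}{n\sqrt{2D}}\Rightarrow N(0,1).$$

The diagonal part $\sum_k\|S^{(k)}\|_F^2-d\operatorname{tr}G_n$ is a martingale sum with increments
$$(|\epsilon_t|^2-d)|w_t|^2+2\epsilon_t'S^{(k)}_{t-1}w_t,$$
where $S^{(k)}_{t-1}$ is the partial sum within the current interval. Integrating the tail bound of Lemma A.1 gives $\mathrm E\|S^{(k)}_{t-1}\|^4\le C(\ell d)^2$, and $\mathrm E|w_t|^4\le Cd^2$. The variance of the diagonal part is thus at most
$$Cn(d^3+\ell d^2)=o(n^2D).$$

Expand (A.8) to second order in $\sigma^2G_n$. The remainder is $O_{\rm P}(D(n\sigma^2)^3)=o_{\rm P}(1)$, and so
$$\mathrm{LR}=\frac{\sigma^2}2\big(\|S\|_F^2-d\operatorname{tr}G_n\big)-\frac{n^2\sigma^4D}4+o_{\rm P}(1)\ \Rightarrow\ N\big(-\mu'^2/2,\ \mu'^2\big).$$
By Le Cam's third lemma and the Neyman–Pearson lemma, the prior average power of $\phi_n$ is at most $\Phi(\mu'-c_\alpha)+o(1)$. The same bound then holds for its infimum over $\mathcal A_n(\mu)$. Letting $\mu'\downarrow\mu$ completes the proof. ∎
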